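\documentclass[11pt]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[mathscr]{eucal}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assum}{Assumption}
\numberwithin{equation}{section}

\newcommand{\Pad}{{\mathscr P_\mathsf{ad}}}
\newcommand{\Uad}{{\mathscr U_\mathsf{ad}}}
\newcommand{\cU}{c_{\mathscr U}}
\newcommand{\Yscr}{{\mathscr Y}}
\newcommand{\Qscr}{{\mathscr Q}}
\newcommand{\Vc}{{V_\circ}}
\newcommand{\bmu}{{\bm\mu}}
\newcommand{\yb}{y_{\mathsf b}}
\newcommand{\Te}{T_{\mathsf e}}
\newcommand{\GD}{\Gamma_{\mathsf D}}
\newcommand{\GN}{\Gamma_{\mathsf N}}
\newcommand{\Sol}{\mathcal S}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

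\title[An elliptic-parabolic battery system globally in time]{Global existence, uniqueness up to total depletion and a Lipschitz stable continuation for an elliptic-parabolic battery system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the elliptic-parabolic battery system with coupling $\sqrt y\,\sinh q$, for which Azmi, Petrocchi and Volkwein obtained well-posedness for short times, in one space dimension and for strictly positive concentrations $y$. We treat arbitrary time horizons, bounded Lipschitz domains in any dimension, bounded measurable elliptic coefficients and bounded non-negative initial data. The boundary current has the form $u(t)g(x)$, where $g\ge0$ is bounded and non-zero and the bounded measurable input $u$ may change sign arbitrarily. Weak solutions exist globally. They are unique up to the first time $\Te$ at which $y$ vanishes on the whole domain, regardless of earlier partial depletion. They stay unique afterwards if and only if $u\le0$ almost everywhere after $\Te$. Otherwise there is a continuum of solutions, and we describe all of them. A simple rule selects one solution, which depends Lipschitz continuously on the parameters, on the input and on the square root of the initial value. Finally, we show that non-uniqueness occurs at an admissible parameter of a test problem used by those authors.
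\end{abstract}

\maketitle

%%-----------------------------
\section{Introduction}
\label{Sec:1}
%%-----------------------------

When the parameters of a lithium-ion battery model are fitted to measurements, the model has to be solved over a whole charge and discharge cycle for every parameter that the optimization method may visit. One therefore needs a state that exists on the full time horizon and depends stably on the parameters. The Butler-Volmer reaction rate makes this delicate, because it contains the square root of the concentration. For one direction of the current, this term can drive the concentration to zero in finite time. For the other direction it is a non-Lipschitz source, which can destroy uniqueness.

The well-posedness of battery models of Doyle-Fuller-Newman type is studied, e.g., in \cite{WXZ06,DGR19,Xu23} and, for Lipschitz domains with discontinuous coefficients, in the recent work \cite{Xu26}. For unmodified kinetics the theorems in these papers are local in time and concern positive concentrations. In the present work we consider the simplified model of Azmi, Petrocchi and Volkwein \cite{APV23} (see also \cite{APV24}), which isolates the square-root coupling:
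\begin{subequations}
\label{system}
\begin{align}
y_t-\mu_1\dv(\kappa_1\nabla y)-\mu_2\sqrt y\,\sinh q&=0&&\text{in }Q_T:=(0,T)\times\Omega,\\
-\mu_3\dv(\kappa_2\nabla q)+\mu_4\sqrt y\,\sinh q&=0&&\text{in }Q_T.
\end{align}
\end{subequations}
The concentration $y$ satisfies a no-flux condition. The potential $q$ is grounded on one part of the boundary and driven by an input $u(t)$ on the rest. The main theorem of \cite{APV23}, Theorem~2.3 there, assumes that $\Omega$ is an interval, that $\kappa_1,\kappa_2$ are Lipschitz and that the initial value is a strictly positive $H^1$ function. It gives a unique solution with $1/M\le y\le M$ on a short interval $[0,T_\circ(M)]$. For the parameter optimization, unique solvability on the whole horizon is then postulated \cite[Assumption~3]{APV23}. We are not aware of a global result for \eqref{system}.

The first equation has the form $y_t-\dv(k\nabla y)=a\sqrt y$, and such scalar equations are well understood when $a$ has one sign. For $a\le0$ solutions are unique. They may develop dead cores, i.e., regions where $y=0$ \cite{BS84}, and they may vanish identically in finite time even if $a$ degenerates \cite{KV97,BS07}. For a constant $a>0$, Aguirre and Escobedo \cite{AE86} proved uniqueness for non-zero data and showed that the non-trivial solutions starting from zero are the delays of a single one; see also \cite{FW68}. Loayza and Majdoub \cite{LM26} recently obtained the same picture for $a=|x|^{-\gamma}$. These arguments use that a non-zero solution is positive at once, by the linear strong maximum principle. In \eqref{system}, however, $a=\mu_2\sinh q$ depends non-locally on $y$ and has the sign of $u(t)$. For a measurable input, every time interval may contain absorption on a set of positive measure, so the linear maximum principle is not available.

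Under Assumption~\ref{A1} below (in particular, a bounded input and a boundary current with one sign in space), our contributions are the following.
\begin{enumerate}
\item[(i)] A strong maximum principle on measurable sets of times (Theorem~\ref{thm:positivity}). It shows that at almost every time with $u(t)>0$ the concentration is either positive everywhere or zero everywhere.
\item[(ii)] Global existence of a distinguished weak solution, with a Lipschitz estimate in all data that needs no lower bound on $y$ (Theorem~\ref{thm:global}).
\item[(iii)] Uniqueness among all weak solutions up to total depletion, a necessary and sufficient condition for uniqueness on $[0,T]$, and a description of all weak solutions (Theorem~\ref{thm:unique}).
\item[(iv)] A proof that total depletion occurs under sufficiently long negative inputs (Proposition~\ref{prop:extinction}), and that \cite[Assumption~3]{APV23} fails for the first test problem in \cite[Section~5.2]{APV23} (Proposition~\ref{prop:example}).
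\end{enumerate}

The estimate in (ii) builds on the known fact that heat flows contract the Hellinger distance $\|\sqrt{y_1}-\sqrt{y_2}\|_{L^2}$; see \cite{LS19}. The computation is of Brezis-Oswald type \cite{BO86}. D\'iaz \cite{Dia19} used a related convexity to select a stable solution of doubly non-linear scalar equations with an indefinite coefficient. Estimates of this kind do not say whether a given weak solution is the selected one. This is what (i) provides, and it is the main new step.

Section~\ref{Sec:2} contains the setting and the results on the state equation. Section~\ref{Sec:3} draws the consequences for the parameter optimization, and Section~\ref{Sec:4} concludes. The longer proofs are collected in Appendix~\ref{Sec:A}.

%%-----------------------------
\section{The coupled elliptic-parabolic PDE}
\label{Sec:2}
%%-----------------------------

We first fix the notion of solution. Then we treat the two equations separately, and finally the coupled problem.

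\subsection{The weak formulation}

System \eqref{system} is completed by the conditions
\begin{equation}
\label{bc}
\kappa_1\partial_ny=0\text{ on }\partial\Omega,\qquad q=0\text{ on }\GD,\qquad \mu_3\kappa_2\partial_nq=u(t)g\text{ on }\GN,\qquad y(0)=y_\circ .
\end{equation}
We abbreviate `for almost all' by `f.a.a.' and write $s^\pm=\max\{\pm s,0\}$.

\begin{assum}
\label{A1}
\hfill
\begin{enumerate}
\item[1)] $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded connected Lipschitz domain. The set $\GD\subset\partial\Omega$ is closed with positive surface measure, and $\GN=\partial\Omega\setminus\GD$. The function $g\in L^\infty(\GN)$ satisfies $g\ge0$ and $\int_{\GN}g\dd S>0$. For $d=1$ the surface measure is the counting measure.
\item[2)] $\kappa_1,\kappa_2\in L^\infty(\Omega)$ are bounded below by a constant $\kappa_{\mathsf a}>0$.
\item[3)] $\bmu=(\mu_i)_{1\le i\le4}$ belongs to $\Pad=\prod_{i=1}^4[\mu_{\mathsf a,i},\mu_{\mathsf b,i}]$, where $0<\mu_{\mathsf a,i}\le\mu_{\mathsf b,i}$.
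\item[4)] $u$ belongs to $\Uad=\{u\in L^\infty(0,T):|u|\le\cU\text{ a.e.}\}$, where $\cU>0$.
\item[5)] $y_\circ\in L^\infty(\Omega)$ satisfies $0\le y_\circ\le\yb$, where $\yb>0$.
\end{enumerate}
\end{assum}

By the \emph{fixed data} we mean $\Omega,\GD,g,\kappa_1,\kappa_2,\Pad,\cU$ and $\yb$. Let $H=L^2(\Omega)$ and $V=H^1(\Omega)$. The space $\Vc=\{\varphi\in V:\varphi=0\text{ on }\GD\}$ carries the norm $\|\nabla\varphi\|_H$, which is equivalent to the $V$-norm by Poincar\'e's inequality. With $W(0,T)=L^2(0,T;V)\cap H^1(0,T;V')\hookrightarrow C([0,T];H)$ we put
\[
\Yscr^T=\{y\in W(0,T)\cap L^\infty(Q_T):y\ge0\},\qquad\Qscr^T=L^\infty(0,T;\Vc)\cap L^\infty(Q_T).
\]
A \emph{weak solution} of \eqref{system}, \eqref{bc} is a pair $(y,q)\in\Yscr^T\times\Qscr^T$ with $y(0)=y_\circ$ such that, f.a.a.\ $t\in(0,T)$,
\begin{subequations}
\label{weak}
\begin{align}
\label{weak_y}
\langle y_t,\varphi\rangle_{V',V}+\mu_1\int_\Omega\kappa_1\nabla y\cdot\nabla\varphi\dd x&=\mu_2\int_\Omega\sqrt y\,\sinh(q)\varphi\dd x&&\text{for all }\varphi\in V,\\
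\label{weak_q}
\mu_3\int_\Omega\kappa_2\nabla q\cdot\nabla\varphi\dd x+\mu_4\int_\Omega\sqrt y\,\sinh(q)\varphi\dd x&=u(t)\int_{\GN}g\varphi\dd S&&\text{for all }\varphi\in\Vc.
\end{align}
\end{subequations}
The statement $y(t)=0$ always means that $y(t)$ is the zero element of $H$. We call this \emph{total depletion}.

\begin{rem}
\label{rem:1d}
The setting of \cite{APV23} is the case $\Omega=(0,L)$, $\GD=\{0\}$, $g=1$, $y_\circ\in V$. There the right-hand side of \eqref{weak_y} lies in $L^2(0,T;H)$, so every weak solution has $y\in C([0,T];V)\hookrightarrow C(\overline Q_T)$. Moreover, $\Vc\hookrightarrow L^\infty(\Omega)$. Hence our weak solutions are exactly those of \cite{APV23}.\hfill$\Diamond$
\end{rem}

\subsection{The potential and the positivity of the concentration}

For a function $w\ge0$, which stands for $\sqrt{y(t)}$, and a number $s$, which stands for $u(t)$, consider
\begin{equation}
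\label{E}
\tag{$\mathbf E$}
\mu_3\int_\Omega\kappa_2\nabla q\cdot\nabla\varphi\dd x+\mu_4\int_\Omega w\sinh(q)\varphi\dd x=s\int_{\GN}g\varphi\dd S\quad\text{for all }\varphi\in\Vc .
\end{equation}
No positive lower bound for $w$ is needed in the next result; see Appendix~\ref{Sec:A.1} for the proof.

\begin{prop}
\label{prop:elliptic}
Let Assumption~\ref{A1} hold and $R>0$. For measurable $w$ with $0\le w\le R$, $|s|\le\cU$ and $\bmu\in\Pad$, problem \eqref{E} has a unique solution $\Sol(w,s,\bmu)\in\Vc\cap L^\infty(\Omega)$. It is odd in $s$ and satisfies
\begin{gather}
\label{q_bounds}
s\,\zeta_R\le\Sol(w,s,\bmu)\le K\quad\text{in }\Omega\quad\text{for }0\le s\le\cU,\\
\label{q_lip}
\|\Sol(w,s,\bmu)-\Sol(\tilde w,\tilde s,\tilde\bmu)\|_\Vc\le C_R\big(\|w-\tilde w\|_H+|s-\tilde s|+|\bmu-\tilde\bmu|\big).
\end{gather}
Here $K$ depends only on the fixed data, while $C_R$ and the function $\zeta_R$ depend in addition on $R$. The function $\zeta_R$ is bounded, continuous and positive in $\Omega$, and $\zeta_R^{-\beta}\in L^1(\Omega)$ for some $\beta>0$.
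\end{prop}

Thus a weak solution is determined by its first component, through $q(t)=\Sol(\sqrt{y(t)},u(t),\bmu)$. The coefficient
\begin{equation}
\label{def_a}
a:=\mu_2\sinh q\quad\text{has the sign of }u(t)\text{ and satisfies}\quad|a|\le A:=\mu_{\mathsf b,2}\sinh K .
\end{equation}

The following maximum principle, proved in Appendix~\ref{Sec:A.2}, concerns the scalar equation alone. The set $E$ need not contain an interval, and $a$ may be negative at all other times.

\begin{thm}
\label{thm:positivity}
Let $G\subset\mathbb R^d$ be open and connected, let $k\in L^\infty(G)$ be bounded below by a positive constant, and let $a\in L^\infty((0,T)\times G)$. Let $y\ge0$ be the continuous representative of a bounded local weak solution of
\[
y_t-\dv(k\nabla y)=a\sqrt y\quad\text{in }(0,T)\times G .
\]
Suppose that $a\ge b$ a.e.\ in $E\times G$ for a measurable set $E\subset(0,T)$ and a constant $b>0$. Then, f.a.a.\ $t\in E$, either $y(t,\cdot)\equiv0$ in $G$ or $y(t,\cdot)>0$ everywhere in $G$.
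\end{thm}

\subsection{Well-posedness of the state equation globally in time}

The state $y=0$ solves \eqref{weak_y} for every input. We single out the solutions that do not wait in this state while the input is positive.

\begin{defn}
A weak solution is called \emph{prompt} if the set $\{t\in(0,T):y(t)=0\text{ and }u(t)>0\}$ has measure zero.
\end{defn}

This condition says nothing about times at which $y(t)$ vanishes only on a part of $\Omega$. The next two theorems are our main results. They are proved in Appendices~\ref{Sec:A.3} and~\ref{Sec:A.4}.

\begin{thm}
\label{thm:global}
Let Assumption~\ref{A1} hold and let $T>0$ be arbitrary. Then there is exactly one prompt weak solution $(y,q)\in\Yscr^T\times\Qscr^T$. It satisfies $|q|\le K$ and $\sqrt{y(t)}\le\sqrt{\yb}+At/2$. If $(\tilde y,\tilde q)$ is the prompt solution for a second admissible triple $(\tilde y_\circ,\tilde\bmu,\tilde u)$, then
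\begin{equation}
\label{stability}
\begin{aligned}
&\big\|\sqrt y-\sqrt{\tilde y}\big\|_{C([0,T];H)}+\|y-\tilde y\|_{W(0,T)}+\|q-\tilde q\|_{L^2(0,T;\Vc)}\\
&\qquad\le C\Big(\big\|\sqrt{y_\circ}-\sqrt{\tilde y_\circ}\big\|_H+|\bmu-\tilde\bmu|+\|u-\tilde u\|_{L^2(0,T)}\Big),
\end{aligned}
\end{equation}
where $C$ depends only on $T$ and the fixed data.
\end{thm}

Let $y^*$ be the concentration of the prompt solution. We define the \emph{depletion time}
\[
\Te:=\min\{t\in[0,T]:y^*(t)=0\},
\]
with $\Te:=T$ if there is no such $t$. For $s\in[0,T)$, let $Y_s$ be the concentration of the prompt solution on $[s,T]$ with $Y_s(s)=0$, for the same $\bmu$ and $u$.

\begin{thm}
\label{thm:unique}
Let Assumption~\ref{A1} hold and let $T>0$ be arbitrary.
\begin{enumerate}
\item[\rm1)] Every weak solution coincides with the prompt solution on $[0,\Te]$.
\item[\rm2)] The weak solution is unique on $[0,T]$ if and only if $u\le0$ a.e.\ in $(\Te,T)$. Otherwise there is a continuum of weak solutions.
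\item[\rm3)] The concentrations of the weak solutions are exactly the functions
\[
y=y^*\text{ on }[0,\Te],\qquad y=Y_{s_j}\text{ on }[s_j,t_j],\qquad y=0\text{ at all other times},
\]
where $\{(s_j,t_j)\}_j$ is a possibly empty, at most countable family of disjoint subintervals of $(\Te,T)$ such that, for each $j$, $Y_{s_j}(t_j)=0$ or $t_j=T$.
\end{enumerate}
\end{thm}

\begin{rem}
Under the hypotheses of \cite[Theorem~2.3]{APV23} one has $2/M\le y_\circ\le M/2$. By Remark~\ref{rem:1d}, $1/M\le y^*\le M$ then holds for a short time. So that theorem follows from Theorems~\ref{thm:global} and~\ref{thm:unique}, whose proofs do not use it.\hfill$\Diamond$
\end{rem}

Both alternatives in Theorem~\ref{thm:unique}-2) occur for every initial value, provided $T$ is large. Indeed, any $u\le0$ gives uniqueness. An input that satisfies the hypothesis of the next result and is positive afterwards gives non-uniqueness. The proof in Appendix~\ref{Sec:A.5} is an energy argument of the kind used for degenerate absorption in \cite{KV97,BS07}.

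\begin{prop}
\label{prop:extinction}
Let Assumption~\ref{A1} hold. There is $I_*>0$, depending only on the fixed data, with the following property. If $t_1\le T$, $u\le0$ a.e.\ in $(0,t_1)$ and $\int_0^{t_1}|u|\dd t\ge I_*$, then every weak solution satisfies $y(t_1)=0$.
\end{prop}

%%-----------------------------
\section{The parameter optimization}
\label{Sec:3}
%%-----------------------------

Given a measurement $q_{\mathsf d}\in L^2(Q_T)$, a reference parameter $\hat\bmu$ and weights $\alpha^J,\lambda>0$, the identification problem of \cite[Section~5]{APV23} is
\begin{equation}
\label{P}
\tag{$\hat{\mathbf P}$}
\min_{\bmu\in\Pad}\hat J(\bmu),\qquad\hat J(\bmu)=\frac{\alpha^J}2\,\|q(\bmu)-q_{\mathsf d}\|_{L^2(Q_T)}^2+\frac\lambda2\,|\bmu-\hat\bmu|^2 .
\end{equation}
To define $q(\bmu)$, it is assumed there that the weak solution on $[0,T]$ exists and is unique for every $\bmu\in\Pad$. The first test problem in \cite[Section~5.2]{APV23} has the data
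\begin{equation}
\label{test}
\begin{gathered}
\Omega=(0,1),\quad\GD=\{0\},\quad g=1,\quad T=2,\quad\kappa_1=\kappa_2=1,\quad y_\circ=5,\\
\Pad=[1,5]^4,\qquad u=-3\text{ on }[0,4/3),\qquad u=3\text{ on }[4/3,2].
\end{gathered}
\end{equation}
For these data the assumption fails, as we show in Appendix~\ref{Sec:A.6}.

\begin{prop}
\label{prop:example}
For the data \eqref{test} and $\bmu=(5,5,1,1)\in\Pad$ one has $\Te<1.32$. Consequently, there is a continuum of weak solutions on $[0,2]$.
\end{prop}

This concerns the continuous problem at a corner of $\Pad$ and does not contradict the computations reported in \cite{APV23}. With the prompt solution, the assumption is no longer needed to pose and solve \eqref{P}.

\begin{prop}
Let Assumption~\ref{A1} hold, let $T>0$, and let $q(\bmu)$ be the potential of the prompt solution. Then $\hat J$ is Lipschitz continuous on $\Pad$, and \eqref{P} has a solution.
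\end{prop}

\begin{proof}
By Theorem~\ref{thm:global}, the map $\bmu\mapsto q(\bmu)\in L^2(Q_T)$ is bounded and Lipschitz continuous. Hence $\hat J$ is Lipschitz continuous on the compact set $\Pad$ and attains its minimum.
\end{proof}

%%-----------------------------
\section{Conclusions}
\label{Sec:4}
%%-----------------------------

Under Assumption~\ref{A1}, system \eqref{system} is solvable on every time horizon, and partial depletion never causes a loss of uniqueness. The only freedom is the time that a solution spends at $y=0$ after total depletion while the input is positive. Excluding this waiting gives a Lipschitz continuous parameter-to-state map on all of $\Pad$.

Our arguments use that the boundary current has one sign in space at each time, and that the exponent in the reaction rate is $1/2$. Currents that change sign along the boundary and the full Doyle-Fuller-Newman model are not covered. Since the constant in \eqref{stability} does not deteriorate near depletion, the distance $\|\sqrt y-\sqrt{\tilde y}\|_H$ may also be useful in the error analysis of reduced-order models.

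%%-----------------------------
\appendix
\section{Proofs}
\label{Sec:A}
%%-----------------------------

We use the following standard facts.
\begin{description}
\item[Linear theory \cite{DL00}] For $\nu\in[\mu_{\mathsf a,1},\mu_{\mathsf b,1}]$, $F\in L^2(0,T;V')$ and a given $y(0)\in H$, the problem
\begin{equation}
\label{linear}
\langle y_t,\varphi\rangle_{V',V}+\nu\int_\Omega\kappa_1\nabla y\cdot\nabla\varphi\dd x=\langle F,\varphi\rangle_{V',V}\quad\text{for all }\varphi\in V
\end{equation}
has a unique solution in $W(0,T)$, and $\|y\|_{W(0,T)}\le C(\|y(0)\|_H+\|F\|_{L^2(0,T;V')})$.
\item[Chain rule] If $y_1,y_2\in W(0,T)$ and $\Phi\in C^2(\mathbb R^2)$ has bounded second derivatives, then $\int_\Omega\Phi(y_1,y_2)\dd x$ is absolutely continuous in $t$, with derivative $\sum_i\langle\partial_ty_i,\partial_i\Phi(y_1,y_2)\rangle_{V',V}$. This follows from the density of $C^1([0,T];V)$ in $W(0,T)$.
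\item[Interior regularity \cite{GT83,LSU68}] Weak solutions of uniformly elliptic or parabolic equations in divergence form, with bounded measurable coefficients and bounded right-hand side, are locally H\"older continuous.
\item[Harnack inequalities] A non-negative solution of $-\dv(\kappa_2\nabla\xi)+\Lambda\xi=0$ in $\Omega$ satisfies $\sup_{B_r}\xi\le C\inf_{B_r}\xi$ whenever the concentric ball $B_{4r}$ lies in $\Omega$, with $C$ independent of the ball \cite[Theorem~8.20]{GT83}. A non-negative solution of $\psi_t=\dv(k\nabla\psi)$ in $(t_0,t_3)\times B$, with $B$ a ball, satisfies $\sup_{B'}\psi(t_1)\le C\inf_{B'}\psi(t_2)$ for $t_0<t_1<t_2<t_3$ and balls $B'\Subset B$. Here $C$ depends only on the geometry and on the upper and lower bounds of $k$ \cite{Mos64}. (For low dimensions, add dummy variables.)
\end{description}

\subsection{Proof of Proposition~\ref{prop:elliptic}}
\label{Sec:A.1}

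\begin{description}
\item[Linear barriers] For $\Lambda\ge0$ let $\xi_\Lambda\in\Vc$ solve
\[
\int_\Omega\kappa_2\nabla\xi_\Lambda\cdot\nabla\varphi+\Lambda\xi_\Lambda\varphi\dd x=\int_{\GN}g\varphi\dd S\quad\text{for all }\varphi\in\Vc .
\]
Testing with $\xi_\Lambda^-$ gives $\xi_\Lambda\ge0$. Testing with $\dist(\cdot,\GD)$ shows $\xi_\Lambda\ne0$.

The function $\xi_0$ is bounded, by Stampacchia's method. Indeed, choose $p>2$ such that the trace maps $V$ into $L^p(\partial\Omega)$. For $l\ge0$ let $\sigma_l$ be the surface measure of $\{\xi_0>l\}\cap\partial\Omega$. Testing with $(\xi_0-l)^+$ gives $\|(\xi_0-l)^+\|_\Vc\le C\sigma_l^{1-1/p}$. Hence $\sigma_h\le C(h-l)^{-p}\sigma_l^{p-1}$ for $h>l$. As $p-1>1$, this forces $\sigma_l=0$ for some $l$ \cite[Lemme~4.1]{Sta65}, and then $\xi_0\le l$. We set $K=\cU\|\xi_0\|_{L^\infty(\Omega)}/\mu_{\mathsf a,3}$.

\item[Existence and uniqueness] Replace $\sinh$ in \eqref{E} by an odd, increasing, Lipschitz function that agrees with it on $[-K,K]$. The resulting operator from $\Vc$ to its dual is Lipschitz and strongly monotone, so the modified problem has a unique solution $q$, which is odd in $s$. For $s\ge0$, testing with $q^-$ gives $q\ge0$. Subtracting the equation for $s\xi_0/\mu_3$ and testing with $(q-s\xi_0/\mu_3)^+$ gives $q\le s\xi_0/\mu_3\le K$. Hence $q$ solves \eqref{E}. Two bounded solutions of \eqref{E} coincide because $\sinh$ is increasing.

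\item[Lower bound] Let $s\ge0$ and $\Lambda=\mu_{\mathsf b,4}R\cosh(K)/\mu_{\mathsf a,3}$, so that $\mu_4w\sinh q\le\mu_3\Lambda q$. Comparing with the equation for $\xi_\Lambda$ and testing with $(s\xi_\Lambda/\mu_3-q)^+$ gives $q\ge s\xi_\Lambda/\mu_3$. Thus \eqref{q_bounds} holds with $\zeta_R=\xi_\Lambda/\mu_{\mathsf b,3}$, and in particular $\zeta_R\le K/\cU$. By interior regularity and Harnack's inequality, $\zeta_R$ is continuous and positive in $\Omega$.

Let $\delta(x)=\dist(x,\partial\Omega)$. In a bounded Lipschitz domain, each $x$ is joined to a fixed point by a chain of at most $C(1+|\log\delta(x)|)$ overlapping balls $B_r$ with $B_{4r}\subset\Omega$. Therefore $\zeta_R\ge c\,\delta^\gamma$ for some $c,\gamma>0$. Since $\delta^{-1/2}\in L^1(\Omega)$, we may take $\beta=1/(2\gamma)$.

\item[Lipschitz estimate] Divide the equations for $q$ and $\tilde q$ by $\mu_3$ and $\tilde\mu_3$, subtract them and test with $e=q-\tilde q$. Since $w(\sinh q-\sinh\tilde q)e\ge0$,
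\[
\kappa_{\mathsf a}\|e\|_\Vc^2\le\Big(\frac s{\mu_3}-\frac{\tilde s}{\tilde\mu_3}\Big)\int_{\GN}ge\dd S-\int_\Omega\Big(\frac{\mu_4}{\mu_3}w-\frac{\tilde\mu_4}{\tilde\mu_3}\tilde w\Big)\sinh(\tilde q)\,e\dd x .
\]
With $|\tilde q|\le K$ and the trace and Poincar\'e inequalities we obtain \eqref{q_lip}.\qed
\end{description}

\subsection{Proof of Theorem~\ref{thm:positivity}}
\label{Sec:A.2}

We show that, starting from a typical time in $E$, positivity spreads by the distance $\sqrt h$ within the time $h$. Restarting $N$ times within a fixed period then covers a distance of order $\sqrt N$. In this proof $A$ denotes a positive upper bound for $|a|$.

\begin{description}
\item[Step 1: Doubling the radius] \emph{There are $\varepsilon,\delta>0$, depending only on $d$, $A$, $b$ and the bounds of $k$, with the following property. Let $0<s<s+4r^2<T$, $B_{4r}(x_0)\Subset G$ and $|(s,s+4r^2)\setminus E|\le\delta r^2$. Then}
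\begin{equation}
\label{doubling}
y(s+r^2,\cdot)\ge\varepsilon r^4\text{ in }B_r(x_0)\quad\Longrightarrow\quad y(s+4r^2,\cdot)\ge\varepsilon(2r)^4\text{ in }B_{2r}(x_0).
\end{equation}

The function $r^{-4}y(s+r^2t,x_0+rx)$ solves an equation of the same form with the same bounds. So we may assume $s=0$, $x_0=0$ and $r=1$. Let $\psi$ solve $\psi_t=\dv(k\nabla\psi)$ in $(1,5)\times B_4$ with zero Dirichlet values and $\psi(1)=\bm1_{B_1}$. Then $0\le\psi\le1$. Extended by $1$ for $t<1$, the function $\psi$ is a weak solution in $(0,5)\times B_1$, so Harnack's inequality bounds $\psi(2,0)$ from below. A second application, in $(1,5)\times B_4$, gives
\[
\psi(4,\cdot)\ge\gamma\quad\text{in }B_2,
\]
where $\gamma>0$ depends only on $d$ and the bounds of $k$. Choose $\eta>0$ so small that $\gamma e^{2b/\eta}\ge32$, and set
\[
\varepsilon=\eta^2e^{-3b/\eta},\qquad\delta=\min\Big\{1,\frac{\varepsilon\gamma}{2A\eta}\Big\}.
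\]
For $t\in[1,4]$ define
\[
m(t)=\exp\Big(\frac b\eta\,|(1,t)\cap E|\Big),\qquad v(t,x)=m(t)\big(\varepsilon\psi(t,x)-A\eta\,|(1,t)\setminus E|\big).
\]
Then $v\le\eta^2$. Since $m\ge1$,
\[
v_t-\dv(k\nabla v)\le\frac b\eta\,\bm1_E(t)\,v-A\eta\big(1-\bm1_E(t)\big).
\]
On the set $\{v>y\}$ we have $y\le\eta^2$, hence $y/\eta\le\sqrt y\le\eta$ and
\[
a\sqrt y\ge\frac b\eta\,\bm1_E(t)\,y-A\eta\big(1-\bm1_E(t)\big).
\]
Because $0\le(v-y)^+\le m\varepsilon\psi$, the function $(v-y)^+$ lies in $L^2(1,4;H^1_0(B_4))$. It vanishes at $t=1$ by the hypothesis in \eqref{doubling}. Using it as a test function for the difference of the two equations, we get
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|(v-y)^+\|_{L^2(B_4)}^2\le\frac b\eta\,\|(v-y)^+\|_{L^2(B_4)}^2 .
\]
Thus $y\ge v$. As $|(1,4)\cap E|\ge2$, we conclude that in $B_2$
\[
y(4,\cdot)\ge e^{2b/\eta}(\varepsilon\gamma-A\eta\delta)\ge\tfrac12e^{2b/\eta}\varepsilon\gamma\ge16\,\varepsilon .
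\]

\item[Step 2: Spreading from a good time] For $\rho>0$ consider the relatively closed set
\[
E_\rho=\big\{s\in(0,T):|(s,s+h)\setminus E|\le\delta h/4\text{ for all }h\in(0,\rho]\big\}.
\]
\emph{If $s\in E_\rho$, $0<h\le\rho$, $s+h<T$ and $B_{2\sqrt h}(x_0)\Subset G$, then}
\begin{equation}
\label{spreading}
y(s,x_0)>0\quad\Longrightarrow\quad y(s+h,\cdot)>0\text{ in }B_{\sqrt h}(x_0).
\end{equation}

Indeed, put $r_j=2^{-j}\sqrt h$. By continuity at $(s,x_0)$, we have $y(s+r_j^2,\cdot)\ge\varepsilon r_j^4$ in $B_{r_j}(x_0)$ for some large $j$. Now apply \eqref{doubling} with $r=r_j,r_{j-1},\dots,r_1$.

\item[Step 3: Many restarts] By Lebesgue's density theorem, almost every $t\in E$ lies in $E_\rho$ for some $\rho\in\{1,\frac12,\frac13,\dots\}$. By the same theorem, almost every point of $E_\rho$ is a density point of $E_\rho$. It therefore suffices to prove the assertion when $t\in(0,T)$ is a density point of some $E_\rho$. The set $O=\{x\in G:y(t,x)>0\}$ is open. Since $G$ is connected, it remains to show that $O$ is closed in $G$.

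Let $x\in G\cap\overline O$. Choose $r>0$ with $B_{3r}(x)\subset G$ and a point $x_0\in O\cap B_r(x)$. Choose $0<\tau<\min\{\rho,t,r^2/4\}$ such that $y(\cdot,x_0)>0$ on $[t-\tau,t]$. The number $\omega=|E_\rho\cap(t-\tau,t)|$ is positive. Fix an integer $N\ge2r^2/\omega$, and split $(t-\tau,t)$ into consecutive intervals $I_1,\dots,I_{2N}$, each meeting $E_\rho$ in a set of measure $\omega/(2N)$. Pick $s_j\in E_\rho\cap I_{2j+1}$ for $0\le j<N$, and put $s_N=t$ and $x_j=x_0+\frac jN(x-x_0)$. The interval $I_{2j+2}$ lies between $s_j$ and $s_{j+1}$, so
\[
|x_{j+1}-x_j|<\frac rN\le\sqrt{\frac\omega{2N}}\le\sqrt{s_{j+1}-s_j}.
\]
Moreover, $s_{j+1}-s_j\le\tau$ and $B_{2\sqrt\tau}(x_j)\subset B_{2r}(x)\Subset G$. Starting from $y(s_0,x_0)>0$, \eqref{spreading} gives $y(s_j,x_j)>0$ for $j=1,\dots,N$. For $j=N$ this says $x\in O$.\qed
\end{description}

\subsection{Proof of Theorem~\ref{thm:global}}
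\label{Sec:A.3}

We start with an upper bound. Let $z\in W(0,T)$, $z\ge0$, solve \eqref{linear} with $F\in L^2(Q_T)$ and $F\le A\sqrt z$, and let $z(0)\le\rho^2$ for some $\rho>0$. The function $\bar z(t)=(\rho+At/2)^2$ satisfies $\bar z'=A\sqrt{\bar z}$, and $\sqrt z-\sqrt{\bar z}\le(z-\bar z)/(2\rho)$ where $z>\bar z$. Testing with $(z-\bar z)^+$ and using Gronwall's lemma gives
\begin{equation}
\label{upper}
\sqrt{z(t)}\le\rho+At/2 .
\end{equation}
By \eqref{def_a}, every weak solution thus satisfies $\sqrt{y(t)}\le\sqrt{\yb}+At/2$. We fix $R=\sqrt{\yb}+1+AT/2$. In this subsection, constants $C$ depend only on $T$ and the fixed data.

The next lemma is the Hellinger contraction, extended to sources and to different diffusion constants.

\begin{lem}
\label{lem:hellinger}
For $i=1,2$ let $\epsilon_i>0$, and let $y_i\in\Yscr^T$ solve \eqref{linear} with $\nu=\nu_i$ and $F=F_i$. Put $w_i=\sqrt{y_i+\epsilon_i}$, and suppose that $w_i\le R$ and $|F_i|\le Aw_i$. Then, for $0\le s\le t\le T$,
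\begin{equation}
\label{entropy}
\int_\Omega w_1(t)\dd x-\int_\Omega w_1(s)\dd x\ge\int_s^t\!\!\int_\Omega\frac{F_1}{2w_1}\dd x\dd\tau,
\end{equation}
and, with $C$ independent of $\epsilon_1$ and $\epsilon_2$,
\begin{equation}
\label{hellinger}
\begin{aligned}
\|w_1(t)-w_2(t)\|_H^2&\le\|w_1(0)-w_2(0)\|_H^2+C|\nu_1-\nu_2|^2\\
&\quad+\int_0^t\!\!\int_\Omega\Big(\frac{F_1}{w_1}-\frac{F_2}{w_2}\Big)(w_1-w_2)\dd x\dd\tau .
\end{aligned}
\end{equation}
\end{lem}

\begin{proof}
The functions of $(y_1,y_2)$ used below are smooth near $[0,R^2]^2$, so the chain rule applies. Put $X_i=\nabla w_i/w_i$, so that $\nabla y_i=2w_i^2X_i$. The test function $1/(2w_1)$ gives
\[
\frac{\mathrm d}{\mathrm dt}\int_\Omega w_1\dd x=\int_\Omega\frac{F_1}{2w_1}\dd x+\nu_1\int_\Omega\kappa_1w_1|X_1|^2\dd x .
\]
This proves \eqref{entropy}, and also
\begin{equation}
\label{dissipation}
\nu_1\int_0^T\!\!\int_\Omega\kappa_1w_1|X_1|^2\dd x\dd t\le|\Omega|\,(R+AT/2).
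\end{equation}
Next we test the two equations with $1-w_2/w_1$ and $1-w_1/w_2$, respectively. Since $\nabla(w_2/w_1)=(w_2/w_1)(X_2-X_1)$, their sum is
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\|w_1-w_2\|_H^2&=\int_\Omega\Big(\frac{F_1}{w_1}-\frac{F_2}{w_2}\Big)(w_1-w_2)\dd x\\
&\quad-2\int_\Omega\kappa_1w_1w_2\,(\nu_1X_1-\nu_2X_2)\cdot(X_1-X_2)\dd x .
\end{align*}
By Young's inequality,
\begin{align*}
(\nu_1X_1-\nu_2X_2)\cdot(X_1-X_2)&=\nu_2|X_1-X_2|^2+(\nu_1-\nu_2)X_1\cdot(X_1-X_2)\\
&\ge-\frac{(\nu_1-\nu_2)^2}{4\nu_2}\,|X_1|^2 .
\end{align*}
Now \eqref{hellinger} follows from $w_2\le R$ and \eqref{dissipation}.
\end{proof}

\begin{description}
\item[A regularized problem] For $\epsilon\in(0,1]$ and $y\in H$ set
\[
w=\min\big\{\sqrt{y^++\epsilon},R\big\},\qquad a=\mu_2\sinh\Sol(w,u(t),\bmu),\qquad F_\epsilon(t,y)=aw+\frac{\epsilon a^-}w .
\]
We have $F_\epsilon=a^+w-a^-(w-\epsilon/w)$ and $\sqrt\epsilon\le w\le R$. Hence $|F_\epsilon|\le Aw$, and $F_\epsilon\ge0$ where $y\le0$. By \eqref{q_lip}, $F_\epsilon$ is measurable in $t$ and Lipschitz continuous from $H$ to $H$, uniformly in $t$. Banach's fixed point theorem, with an exponential weight in time, gives a solution $y_\epsilon\in W(0,T)$ of \eqref{linear} with $\nu=\mu_1$, $F=F_\epsilon(t,y_\epsilon)$ and $y_\epsilon(0)=y_\circ$. We write $w_\epsilon$ and $a_\epsilon$ for the associated functions. Testing with $y_\epsilon^-$ shows $y_\epsilon\ge0$. By \eqref{upper} for $z=y_\epsilon+\epsilon$, the cut-off at $R$ is inactive, so $w_\epsilon=\sqrt{y_\epsilon+\epsilon}$.

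\item[Existence] Apply \eqref{hellinger} to $y_\epsilon$ and $y_{\epsilon'}$. We have $F_\epsilon/w_\epsilon=a_\epsilon+\epsilon a_\epsilon^-/w_\epsilon^2$ and
\[
\frac{\epsilon a_\epsilon^-}{w_\epsilon^2}\,(w_\epsilon-w_{\epsilon'})\le\frac{\epsilon A}{w_\epsilon}\le A\sqrt\epsilon ,
\]
and likewise with $\epsilon$ and $\epsilon'$ exchanged. Furthermore, $\|a_\epsilon-a_{\epsilon'}\|_H\le C\|w_\epsilon-w_{\epsilon'}\|_H$ by \eqref{q_lip}, and $|w_\epsilon(0)-w_{\epsilon'}(0)|^2\le|\epsilon-\epsilon'|$. Gronwall's lemma yields
\[
\|w_\epsilon-w_{\epsilon'}\|_{C([0,T];H)}^2\le C\big(\sqrt\epsilon+\sqrt{\epsilon'}\big).
\]
So $w_\epsilon\to w$ in $C([0,T];H)$ as $\epsilon\to0$, with $0\le w\le R$. Put $y=w^2$, $q=\Sol(w,u,\bmu)$ and $a=\mu_2\sinh q$. Then $y_\epsilon\to y$, $a_\epsilon\to a$ and $F_\epsilon\to aw$ in $L^2(Q_T)$. By the linear theory, $y_\epsilon\to y$ in $W(0,T)$, and $(y,q)$ is a weak solution.

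\item[The limit is prompt] Since $F_\epsilon/w_\epsilon\ge a_\epsilon$, inequality \eqref{entropy} gives in the limit
\[
\int_\Omega w(t)\dd x-\int_\Omega w(s)\dd x\ge\frac12\int_s^t\bar a(\tau)\dd\tau,\qquad\text{where }\bar a(\tau):=\int_\Omega a(\tau)\dd x .
\]
If $y(t)=0$, the left-hand side is non-positive for all $s<t$. If $t$ is also a Lebesgue point of $\bar a$, it follows that $\bar a(t)\le0$. By \eqref{q_bounds}, $\bar a>0$ a.e.\ on $\{u>0\}$. Hence $(y,q)$ is prompt.

\item[The sign of $a$ on the depleted set] We claim that every prompt weak solution satisfies
\begin{equation}
\label{sign}
a\le0\quad\text{a.e.\ on }\{(t,x)\in Q_T:y(t,x)=0\}.
\end{equation}
Write $\Omega$ as an increasing union of connected open sets $G_m\Subset\Omega$. By \eqref{q_bounds},
\[
a\ge\frac{\mu_{\mathsf a,2}}n\min_{\overline G_m}\zeta_R>0\quad\text{a.e.\ on }\{u>1/n\}\times G_m .
\]
We apply Theorem~\ref{thm:positivity} for all $m,n\in\mathbb N$. It shows that f.a.a.\ $t$ with $u(t)>0$, either $y(t)=0$ or $y(t,\cdot)>0$ in $\Omega$. Promptness excludes the first case for almost all such $t$. At times with $u(t)\le0$ we have $a\le0$. This proves \eqref{sign}.

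\item[Stability and uniqueness] Let $(y,q)$ and $(\tilde y,\tilde q)$ be any two prompt solutions for the respective data, and put $w=\sqrt y$, $\tilde w=\sqrt{\tilde y}$. Apply \eqref{hellinger} with $F_1=aw$, $F_2=\tilde a\tilde w$ and $\epsilon_1=\epsilon_2\to0$. The integrand is uniformly bounded and converges pointwise to
\begin{align*}
\big(a\bm1_{\{w>0\}}-\tilde a\bm1_{\{\tilde w>0\}}\big)(w-\tilde w)&=(a-\tilde a)(w-\tilde w)+a\tilde w\,\bm1_{\{w=0\}}+\tilde aw\,\bm1_{\{\tilde w=0\}}\\
&\le(a-\tilde a)(w-\tilde w),
\end{align*}
where we used \eqref{sign}. By \eqref{q_lip},
\[
\|a(t)-\tilde a(t)\|_H\le C\big(\|w(t)-\tilde w(t)\|_H+|u(t)-\tilde u(t)|+|\bmu-\tilde\bmu|\big).
\]
Gronwall's lemma now gives the bound for $w-\tilde w$ in \eqref{stability}, and \eqref{q_lip} gives the bound for $q-\tilde q$. Finally, $y-\tilde y$ solves \eqref{linear} with $\nu=\mu_1$ and
\[
\langle F,\varphi\rangle_{V',V}=\int_\Omega(aw-\tilde a\tilde w)\varphi-(\mu_1-\tilde\mu_1)\kappa_1\nabla\tilde y\cdot\nabla\varphi\dd x .
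\]
Since $\|\tilde y\|_{W(0,T)}\le C$ and $|y_\circ-\tilde y_\circ|\le2R|\sqrt{y_\circ}-\sqrt{\tilde y_\circ}|$, the linear theory completes the proof of \eqref{stability}. For equal data, \eqref{stability} shows that the prompt solution is unique.\qed
\end{description}

\subsection{Proof of Theorem~\ref{thm:unique}}
\label{Sec:A.4}

Theorem~\ref{thm:global} applies on every subinterval of $[0,T]$, after a shift in time and with a larger $\yb$.

\begin{description}
\item[Part 1)] If $y_\circ=0$, then $\Te=0$ and there is nothing to prove. Otherwise let $y$ be the concentration of a weak solution. Let $t_1>0$ be the first time with $y(t_1)=0$, or $t_1=T$ if there is none. On $[0,t_1]$ both $y$ and $y^*$ are prompt, so they agree there. In particular $t_1=\Te$.

\item[Part 3)] We may assume $\Te<T$. For a weak solution $y$, the set $\{t\in(\Te,T):y(t)\ne0\}$ is open. Let $(s_j,t_j)$ be its components. Then $y(s_j)=0$, and $y(t_j)=0$ unless $t_j=T$. On $[s_j,t_j]$ the solution is prompt, so it equals $Y_{s_j}$.

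Conversely, let a family as in the statement be given. Extend each of the pieces $y^*|_{[0,\Te]}$ and $Y_{s_j}|_{[s_j,t_j]}$ by zero to $[0,T]$. Each extension solves \eqref{linear}, with its source $a\sqrt y$ extended by zero. These sources are uniformly bounded by \eqref{upper}, and they live on disjoint time intervals. Hence their sum converges in $L^2(Q_T)$, and the sum $y$ of the pieces converges in $W(0,T)$. The reaction term vanishes whenever $y(t)=0$. So $y$, together with $q=\Sol(\sqrt y,u,\bmu)$, is a weak solution.

\item[Part 2)] By Part 1), no weak solution is totally depleted at a time in $[0,\Te)$. If $u\le0$ a.e.\ in $(\Te,T)$, every weak solution is therefore prompt, and uniqueness follows. Otherwise, for $s\in[\Te,T)$, take the solution from Part 3) with the single interval $(s,T)$. Since $Y_s$ is prompt, it satisfies
\[
\big|\{t:y(t)=0,\ u(t)>0\}\big|=\big|\{u>0\}\cap(\Te,s)\big| .
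\]
The right-hand side is a continuous, non-constant function of $s$. Hence there is a continuum of different solutions.\qed
\end{description}

\subsection{Proof of Proposition~\ref{prop:extinction}}
\label{Sec:A.5}

On $(0,t_1)$ we have $a\le0$, so testing \eqref{weak_y} with $(y-\yb)^+$ gives $y\le\yb$. Let $\zeta=\zeta_R$ and $\beta$ be as in Proposition~\ref{prop:elliptic} with $R=\sqrt{\yb}$. Then $a\le-\mu_{\mathsf a,2}|u|\zeta$. Below, $c$ and $C$ are positive constants depending only on the fixed data. Testing with $y$ and using $|u|\le\cU$ gives
\begin{equation}
\label{energy}
\frac{\mathrm d}{\mathrm dt}\|y\|_H^2\le-c\,|u|\,D,\qquad D:=\int_\Omega|\nabla y|^2+\zeta y^{3/2}\dd x .
\end{equation}
Since $\zeta>0$ and $\Omega$ is connected, Poincar\'e's inequality and $y\le\yb$ yield
\[
\|y\|_V^2\le C\int_\Omega|\nabla y|^2+\zeta y^2\dd x\le CD .
\]
For $r=3\beta/(2+2\beta)<2$, H\"older's inequality gives
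\[
\int_\Omega y^r\dd x\le\Big(\int_\Omega\zeta y^{3/2}\dd x\Big)^{\beta/(1+\beta)}\Big(\int_\Omega\zeta^{-\beta}\dd x\Big)^{1/(1+\beta)},
\]
so that $\|y\|_{L^r}\le CD^{2/3}$. Choose $p>2$ with $V\hookrightarrow L^p(\Omega)$, and $\theta\in(0,1)$ with $1/2=\theta/r+(1-\theta)/p$. Then
\[
\|y\|_H^2\le\|y\|_{L^r}^{2\theta}\|y\|_{L^p}^{2(1-\theta)}\le CD^{1+\theta/3}.
\]
By \eqref{energy}, the derivative of $\|y\|_H^{2\theta/(3+\theta)}$ is at most $-c|u|$ as long as $y(t)\ne0$. Since $\|y\|_H$ is non-increasing on $[0,t_1]$ and $\|y_\circ\|_H\le\yb|\Omega|^{1/2}$, the claim follows.\qed

\subsection{Proof of Proposition~\ref{prop:example}}
\label{Sec:A.6}

We work on $(0,4/3)$ and put $p=-q\ge0$. F.a.a.\ $t$,
\[
y_t=5y_{xx}-5\sqrt y\,\sinh p,\qquad p_{xx}=\sqrt y\,\sinh p,\qquad p(t,0)=0,\qquad p_x(t,1)=3 .
\]
Thus $p(t,\cdot)$ is convex. With $\alpha=p_x(t,0)\ge0$ we get
\[
\alpha x\le p\le3x,\qquad I:=\int_0^1\sqrt y\,\sinh p\dd x=3-\alpha .
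\]
Let $N=\|y(t)\|_H$ and $m=\min y(t,\cdot)\le N$. Then $N(0)=5$ and
\begin{equation}
\label{NN}
NN'=-5D,\qquad D:=\int_0^1y_x^2+y^{3/2}\sinh p\dd x .
\end{equation}

\begin{description}
\item[An elementary inequality] For $0<b\le4$ and $0\le\theta\le1$,
\begin{equation}
\label{elementary}
\Big(\frac56+\frac1b\Big)\big((1-\theta)^2+b\,\theta^{3/2}\big)\ge1 .
\end{equation}
By the Cauchy-Schwarz inequality, the left-hand side is at least the square of $\sqrt{5/6}\,(1-\theta)+\theta^{3/4}$. This concave function equals $1$ at $\theta=1$ and exceeds $1.008$ at $\theta=1/8$, which settles $\theta\ge1/8$. For $\theta\le1/8$, the derivative of the left-hand side with respect to $b$ is $\frac56\theta^{3/2}-(1-\theta)^2/b^2<0.037-0.047<0$. So it suffices to take $b=4$. Then the left-hand side is at least $\frac{13}{12}(1-2\theta+4\theta^{3/2})\ge\frac{13}{12}\cdot\frac{25}{27}>1$.

\item[First phase: $N\ge1/25$] Since $(\alpha-2)^2(\alpha+4)\ge0$,
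\[
\int_0^1\sinh(\alpha x)\dd x\ge\frac\alpha2+\frac{\alpha^3}{24}\ge\alpha-\frac23=\frac73-I .
\]
Hence $I\ge\sqrt m\,(7/3-I)$, that is, $I\ge\frac73\sqrt m/(1+\sqrt m)$. The function $y-m$ has a zero in $[0,1]$, so $\|y_x\|_H\ge\frac\pi2\|y-m\|_H\ge\frac\pi2(N-m)$. Using $\int_0^1y^{3/2}\sinh p\dd x\ge mI$, we find
\[
\frac D{N^2}\ge\frac{\pi^2}4\big((1-\theta)^2+b\,\theta^{3/2}\big)\qquad\text{with }\theta=\frac mN,\quad b=\frac{28}{3\pi^2(\sqrt N+N)} .
\]
For $N\ge1/25$ we have $b<3.95$, so \eqref{elementary} gives
\[
\frac{N^2}D\le\frac{10}{3\pi^2}+\frac37\big(\sqrt N+N\big).
\]
By \eqref{NN}, $N$ reaches $1/25$ no later than at the time
\begin{align*}
\frac15\int_{1/25}^5\Big(\frac{10}{3\pi^2}+\frac37\big(\sqrt N+N\big)\Big)\frac{\mathrm dN}N&=\frac{2\log125}{3\pi^2}+\frac3{35}\Big(2\sqrt5+5-\frac{11}{25}\Big)\\
&<0.3262+0.7742<1.101 .
\end{align*}

\item[Second phase: $0<N\le1/25$] Now
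\[
I\le\Big(\int_0^1y\dd x\Big)^{1/2}\Big(\int_0^1\sinh^2(3x)\dd x\Big)^{1/2}\le\frac15\Big(\frac{\sinh6}{12}-\frac12\Big)^{1/2}<0.81,
\]
so $\alpha>2.19$. Put $\sigma=(25N)^{-4/13}\ge1$. We claim that $D\ge3\sigma N^2$.

Suppose not. Then $\|y_x\|_H\le\sqrt{3\sigma}\,N$, and $M=\max y(t,\cdot)$ satisfies
\[
M^2\le m^2+2N\|y_x\|_H\le(1+2\sqrt3)\,\sigma^{1/2}N^2 .
\]
As $\sqrt N=\sigma^{-13/8}/5$, this gives $\sqrt M\le0.291\,\sigma^{-3/2}$, and therefore
\[
y^{3/2}\sinh p\ge\frac{\alpha xy^2}{\sqrt M}\ge\frac{22}3\,\sigma^{3/2}xy^2 .
\]
The Lipschitz function $\chi(x)=3\sigma x(1-\sqrt\sigma\,x)^+$ vanishes at $x=0$ and $x=1$. Expanding $\int_0^1(y_x+\chi y)^2\dd x\ge0$ gives $\int_0^1y_x^2\dd x\ge\int_0^1(\chi'-\chi^2)y^2\dd x$. For $x<\sigma^{-1/2}$ we have $\chi'=3\sigma-6\sigma^{3/2}x$ and $\chi^2\le\frac43\sigma^{3/2}x$. For larger $x$ we have $\chi=0$. In both cases $\chi'-\chi^2+\frac{22}3\sigma^{3/2}x\ge3\sigma$. Hence $D\ge3\sigma N^2$, a contradiction, and the claim is proved.

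By \eqref{NN} it follows that $\frac{\mathrm d}{\mathrm dt}(25N)^{4/13}\le-60/13$. So $N$ vanishes after a further time of at most $13/60<0.217$.
\end{description}

Altogether $\Te<1.101+0.217<1.32<4/3$. Since $u=3$ on $[4/3,2]$, Theorem~\ref{thm:unique}-2) gives a continuum of weak solutions.\qed

\end{document}
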